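# Finito at Its Limit: The Exact Best Rate and a Golden Ratio Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental gradient methods that store past gradients converge linearly on smooth strongly convex sums, but their best step sizes and rates have been known only up to constant factors. We determine the constants for Finito. On a sum of $n$ terms with condition number $\kappa\ge n$, the best tuning needs

$$\tfrac{1+o(1)}4\left(\kappa+2n+\sqrt{5\kappa^2+4n^2}\right)$$

steps in the worst case per factor $e$ of mean squared error, as $n\to\infty$ and uniformly in $\kappa$. The largest step that is safe for every condition number tends to $(\sqrt5-1)/(2L)$. The lower bounds come from two one-dimensional quadratics. The matching guarantee holds for all smooth strongly convex terms, covers the proximal variant, and carries over to SAGA.

## 1 Introduction

For gradient descent, both the longest stable step and the best achievable rate are known exactly. Much less is known about the randomized methods that have replaced it on finite sums. Their analyses give sufficient step sizes, and do not say whether the constants belong to the method or to the proof.

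Finito (Defazio, Caetano and Domke, 2014) is a natural place to ask, since its main theoretical claim concerns a constant. Its authors proved a contraction of $1-\frac1{2n}$ per step when the number of terms is at least twice the condition number. They observed up to twice that speed in practice. They also conjectured that, with less data, the step has to shrink in proportion to the shortfall, and they reported without proof that a proximal variant is equally fast.

In this work we find the best worst-case rate of Finito whenever $n$ is large and at most the condition number. This confirms the step size conjecture with a sharp constant, which turns out to be the golden ratio. The same rate holds with a proximal term.

When data is plentiful our bounds no longer coincide, but they remain close. In the setting of the original theorem, the constant $1/2$ can be raised to $0.828$, and no step size raises it above $0.84$.

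## 2 Algorithm

We minimize

$$f(w)=\frac1n\sum_{i=1}^n f_i(w)$$

over a Euclidean space of any dimension. Every $f_i$ is $s$-strongly convex with an $L$-Lipschitz gradient, and $w^*$ is the minimizer.

**Big data constant:** We write $\kappa=L/s$ and $\beta=n/\kappa$. The original analysis requires $\beta\ge2$.

### 2.1 Additional notation

A superscript $(k)$ gives the iteration, and $X^+$ is the value of $X$ after one more step. The stored points are $\phi_1,\dots,\phi_n$, with mean $\bar\phi$. For any function $F$ we put $\overline F=\frac1n\sum_iF(\phi_i)$. The method has one parameter $\alpha\ge1$, and we set

$$\mu=\frac1\alpha,\qquad \eta=\frac1{\alpha\beta},\qquad \eta_0=\frac{\sqrt5-1}2 .$$

### 2.2 The Finito algorithm

All $\phi_i$ start at a common point $\phi^{(0)}$. Iteration $k$ is:

> 1. Compute $w^{(k)}=\bar\phi^{(k)}-\frac1{\alpha sn}\sum_i f_i'(\phi_i^{(k)})$.
> 2. Draw $j$ uniformly, independently of the past.
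> 3. Replace $\phi_j$ by $w^{(k)}$ and store $f_j'(w^{(k)})$.

Each gradient enters $w$ with weight $\eta/L$, so $\eta$ is the step size in units of $1/L$.

The *worst-case rate* $\rho_n(\alpha,\beta)$ is the supremum of those $\rho<n$ for which, on every problem and from every start,

$$E\|w^{(k)}-w^*\|^2=O\big((1-\rho/n)^k\big)\qquad(k\to\infty).$$

A rate $\rho$ gains a factor of about $e^{\rho}$ per pass. A negative rate means divergence in mean square. Our main result identifies the best rate.

**Theorem 1.** *Let*

$$\rho_*(\beta)=\frac{4\beta}{1+2\beta+\sqrt{5+4\beta^2}}.$$

*For each $\epsilon>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all $0<\beta\le1$,*

$$(1-\epsilon)\,\rho_*(\beta)\ \le\ \sup_{\alpha\ge1}\rho_n(\alpha,\beta)\ \le\ \Big(1+\frac{45}n\Big)\rho_*(\beta).$$

The left inequality is proved in Section 5, using $\alpha$ slightly above $2/\rho_*$. The right one is proved in Section 6. The step count in the abstract is $n/\rho_*$.

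At $\beta=1$ the limiting optimum is $\alpha=3$, with rate $2/3$. As $\beta\to0$, the best contraction is about $1-(\sqrt5-1)/\kappa$ per step, and the best $\eta$ tends to $\eta_0$. This is also where stability ends.

**Theorem 2.** *If $\eta\le\eta_0-\epsilon$ and $n\ge n_0(\epsilon)$, then $\rho_n(\alpha,\beta)>0$. If $n\ge2$ and $\eta\ge\eta_0+2/\alpha+3/n$, then $\rho_n(\alpha,\beta)<0$.*

For fixed $\eta$ and $n$, the term $2/\alpha$ vanishes as $\kappa\to\infty$. So on ill-conditioned problems with many terms, the threshold for convergence is $\alpha\approx1.618/\beta$.

The positive halves of both theorems follow from one guarantee, valid for every $\beta$. For $\rho<1$ write

$$a=1-\rho/2,\qquad b=1-\rho,$$

so that $2a=1+b$ and $b\le a^2$. Define

$$\Lambda(\rho)=\begin{cases}\frac12\big(\sqrt{a^2+4b}-a\big),&0\le\rho\le2/3,\\[1mm] (2-a)b/(2a),&2/3\le\rho<1.\end{cases}$$

This function is continuous and decreasing, with $\Lambda(0)=\eta_0$ and $\Lambda(2/3)=1/3$. On the first branch,

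$$\Lambda(a+\Lambda)=b,\qquad a/2\le\Lambda\le a,\tag{1}$$

where the bounds follow from $\frac34a^2\le b\le a^2$.

**Theorem 3.** *For each $\epsilon\in(0,\frac12)$ there is a constant $C$ with the following property. If $n\ge C$,*

$$0\le\rho\le(1-\epsilon)\min\{1,2/\alpha\}\quad\text{and}\quad\eta\le(1-\epsilon)\Lambda(\rho),$$

*then*

$$E\|w^{(k)}-w^*\|^2+E\|\bar\phi^{(k)}-w^*\|^2\le\frac C{s^2}\Big(1-\frac\rho n\Big)^k\|f'(\phi^{(0)})\|^2 .$$

By smoothness, $E f(\bar\phi^{(k)})-f(w^*)$ decays at the same rate.

## 3 One stiff term is enough

We first describe informally where the constants come from. If every term has curvature $s$, the expected iterate contracts by $1-\frac1{\alpha n}$ per step. The squared error therefore cannot have a rate above $2/\alpha$, which rules out short steps.

Long steps are ruled out by giving a single term curvature $L$. Between visits to that term, its stored gradient keeps pushing $w$, because $\bar\phi$ keeps moving towards $w$. The waiting time is random, and a long wait causes a large overshoot. In the ill-conditioned limit, overshoot balances progress exactly when $\eta^2+\eta=1$.

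The harder task is to show that no convex problem is worse. A common way to control the difference between a new and a stored gradient is $\|g-y\|^2\le2\|g\|^2+2\|y\|^2$. This allows the two to be exactly opposite, and the resulting proofs stop at $\eta=1/2$. We limit their negative correlation by tracking the gradient of *every* term at *every* stored point. These extra gradients appear only in the analysis.

### The big data regime also improves

The table lists limiting rates as $n\to\infty$. The guarantees are from Theorem 3 and the upper limits from Section 6.

| $\beta$ | $\alpha$ | Original guarantee | Our guarantee | Upper limit over all $\alpha\ge1$ |
|---|---|---|---|---|
| $0.1$ | $17.2$ | none | $0.116$ | $0.116$ |
| $0.5$ | $4.45$ | none | $0.449$ | $0.449$ |
| $1$ | $3$ | none | $2/3$ | $2/3$ |
| $2$ | $2$ | $0.5$ | $(\sqrt{17}-1)/4\approx0.781$ | $0.84$ |
| $2$ | $1+\sqrt2$ | $0.414$ | $2\sqrt2-2\approx0.828$ | $0.84$ |

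## 4 Proximal variant

Now let the objective be $f+r$, with $r$ closed, proper and convex, and let $w^*$ be its minimizer. Proximal Finito replaces the first step by

$$w=\operatorname{prox}_{r/(\alpha s)}\Big(\bar\phi-\frac1{\alpha sn}\sum_if_i'(\phi_i)\Big),$$

where $\operatorname{prox}_R(z)=\arg\min_x\{R(x)+\frac12\|x-z\|^2\}$.

We prove Theorem 3 in this generality, assuming $r(\phi^{(0)})<\infty$. The only change is that the factor in front of $(1-\rho/n)^k$ becomes another finite constant, depending on the problem and the start. Our lower bounds use $r=0$. Hence Theorems 1 and 2 hold unchanged for the proximal variant.

## 5 Convergence proof

Assume the hypotheses of Theorem 3. The letter $C$ denotes constants that depend only on $\epsilon$. Translate so that $w^*=0$, and put

$$\lambda=(1-\epsilon)\Lambda(\rho)\ge\eta,\qquad \delta=2\mu-\rho\ge2\epsilon\mu .$$

Note that $b\ge\epsilon$ and $\epsilon/4\le\lambda\le1$. Define

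$$h_i(x)=\frac{f_i(x)-f_i(0)-\langle f_i'(0),x\rangle-\frac s2\|x\|^2}{\lambda\alpha sn},\qquad R(x)=\frac{r(x)-r(0)+\langle f'(0),x\rangle}{\alpha s}.$$

These functions are convex, nonnegative and zero at the origin. Each $h_i'$ is 1-Lipschitz.

Stack the gradients as $h'(x)=(h_1'(x),\dots,h_n'(x))$, and let $\Sigma$ sum the $n$ blocks of a stacked vector. We use three such vectors:

$$g=h'(w),\qquad y=(h_i'(\phi_i))_{i=1}^n,\qquad m=\overline{h'} .$$

The algorithm now reads

$$z=(1-\mu)\bar\phi-\lambda\Sigma y,\qquad w=\operatorname{prox}_R(z),\qquad u:=z-w\in\partial R(w).\tag{2}$$

Let $R^*$ be the convex conjugate of $R$, and set

$$D=\frac1n\sum_i\|w-\phi_i\|^2,\qquad H(x)=R(x)+\lambda\langle x,\Sigma h'(x)\rangle .$$

With expectation over the next index only, write

$$\Delta X=nE[X^+-X],\qquad \mathcal DX=\Delta X+\rho X .$$

Thus $\mathcal DX\le0$ says that $X$ contracts by $1-\rho/n$ in expectation. For any functions $F$ and $F_i$,

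$$\Delta\overline F=F(w)-\overline F,\qquad \Delta\sum_iF_i(\phi_i)=\sum_i\big(F_i(w)-F_i(\phi_i)\big).\tag{3}$$

Two lemmas prepare the main argument.

**Lemma 1.** *The step satisfies*

$$\Delta z=-\mu w-u-\lambda\Sigma g,\qquad nE\|z^+-z\|^2\le\lambda^2\|g-y\|^2+D/n .$$

*Proof.* We have $z^+-z=\frac{1-\mu}n(w-\phi_j)-\lambda(g_j-y_j)$. Summing over $j$ and using (2) gives the first claim. For the second, expand the square and use $\langle w-\phi_j,g_j-y_j\rangle\ge0$. ∎

Next, define

$$P_i(x)=h_i(x)-\tfrac12\|h_i'(x)\|^2,\qquad Q_i(x)=\langle x,h_i'(x)\rangle-h_i(x)-\tfrac12\|h_i'(x)\|^2,$$

$$K=\overline R+\lambda\sum_i\big(\overline{P_i}+Q_i(\phi_i)\big),\qquad p=H(w)-\lambda\|g\|^2 .$$

**Lemma 2.** *We have $K\ge0$, $p\ge0$ and $\Delta K=p-K$. Moreover,*

$$\langle\bar\phi,\lambda\Sigma y+u\rangle\le\lambda\langle m,y\rangle+K+R^*(u).$$

*Proof.* Inequality (A1) of Appendix A rearranges to

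$$\langle x-h_i'(x),h_i'(x')\rangle\le P_i(x)+Q_i(x').$$

Taking $x'=0$ or $x=0$ shows that $P_i,Q_i\ge0$. Since $p=R(w)+\lambda\sum_i(P_i(w)+Q_i(w))$, the first three claims follow, using (3) for $\Delta K$.

Now take $x=\phi_l$ and $x'=\phi_i$, average over $l$, sum over $i$ and multiply by $\lambda$. Add $\langle\bar\phi,u\rangle\le\overline R+R^*(u)$, which follows from (A2). ∎

### Main proof

Choose $q=a/(a+2\Lambda)$ if $\rho\le2/3$, and $q=a/(2-a)$ otherwise. Then $q\in[\frac13,\frac12]$ and

$$\frac{a(1+q)^2}{4qb}+\frac qa=\frac1\Lambda,\qquad a(1+q)\Lambda\le b.\tag{4}$$

To check this on the first branch, use (1). The left sides become $\frac{(a+\Lambda)/\Lambda+1}{a+2\Lambda}$ and $\frac{2ab}{a+2\Lambda}$. On the second branch they are $\frac{1+b}{b(2-a)}$ and $b$.

Set

$$\theta=a(1+q)\lambda,\qquad \tau=\frac1b\Big(1+\frac{a(1-q)^2}{2q}\Big).$$

By (4), $\theta\le(1-\epsilon)b\le(1-\epsilon)a^2$.

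The principal part of the Lyapunov function is $T=T_1+T_2+T_3+T_4$, where

$$\begin{aligned}
T_1&=\|w\|^2+2R^*(u),& T_2&=-\theta(1-\delta/a)\|\bar\phi\|^2,\\
T_3&=\tfrac{2\theta}bK,& T_4&=\lambda^2\big(q\|m\|^2+2q\langle m,y\rangle+\tau\|y\|^2\big).
\end{aligned}$$

Only $T_2$ can be negative, since $\tau\ge1\ge q$. Errors of order $1/n$ are measured by

$$\mathcal E=D+\|y\|^2+H(w)+\overline H .$$

Appendix B proves the following one-step bounds:

$$\begin{aligned}
\mathcal DT_1&\le-\delta\|w\|^2-2\lambda\|g\|^2-2p-2bR^*(u)+\lambda^2\|g-y\|^2+\mathcal E/n,\\
\mathcal DT_2&\le\tfrac{\theta\delta}{a^2}\|w\|^2+2\theta\big(\lambda\langle m,y\rangle+K+R^*(u)\big)+C\mathcal E/n,\\
\mathcal DT_3&=\tfrac{2\theta}bp-2\theta K,\\
\mathcal DT_4&\le\lambda^2\Big(4q\langle m,g\rangle+2q\langle g,y\rangle-2aq\|m\|^2-4aq\langle m,y\rangle\\
&\qquad\qquad+\tau\|g\|^2-b\tau\|y\|^2\Big)+C\mathcal E/n .
\end{aligned}$$

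It also constructs a correction term $S$ with

$$S\ge D,\qquad \mathcal DS\le-\mathcal E+C\big(\mu^2\|w\|^2+H(w)\big).\tag{5}$$

**Theorem 4.** *There is a $C_0\ge1$, depending only on $\epsilon$, such that $V=T+C_0S/n$ satisfies $\mathcal DV\le0$ whenever $n\ge C$.*

*Proof.* Add the four bounds. The terms in $K$ cancel. The terms in $g,m,y$ equal $\lambda^2$ times

$$\begin{aligned}
&\Big(1+\tau-\frac2\lambda\Big)\|g\|^2-2aq\|m\|^2-\frac{a(1-q)^2}{2q}\|y\|^2\\
&\qquad+4q\langle m,g\rangle+2a(1-q)\langle m,y\rangle-2(1-q)\langle g,y\rangle\\
&=-2aq\Big\|m-\frac ga-\frac{1-q}{2q}y\Big\|^2+\Big(1+\tau+\frac{2q}a-\frac2\lambda\Big)\|g\|^2 .
\end{aligned}$$

Because $1+b=2a$, we have $1+\tau=\frac{a(1+q)^2}{2qb}$. By (4), the last coefficient is $2/\Lambda-2/\lambda=-2\epsilon/\lambda$. Dropping the square leaves

$$\begin{aligned}
\mathcal DT&\le-\delta\Big(1-\frac\theta{a^2}\Big)\|w\|^2-2\Big(1-\frac\theta b\Big)\big(p+bR^*(u)\big)-2\epsilon\lambda\|g\|^2+\frac{C_0}n\mathcal E\\
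&\le-2\epsilon^2\mu\|w\|^2-2\epsilon H(w)+\frac{C_0}n\mathcal E .
\end{aligned}$$

Add $C_0/n$ times the second inequality of (5). Since $\mu\le1$, the result is nonpositive for $n\ge C$. ∎

As $V$ has a negative term, a further argument is needed to bound the error.

**Theorem 5.** *Let $M=\max\{\|\phi^{(0)}\|^2,\ V^{(0)}/(\epsilon a^2)\}$. Then*

$$E\|\bar\phi^{(k)}\|^2\le M(1-\rho/n)^k,\qquad E\|w^{(k)}\|^2\le2M(1-\rho/n)^k .$$

*Proof.* Theorem 4 gives $EV^{(k)}\le\epsilon a^2M(1-\rho/n)^k$. By construction,

$$V\ge\|w\|^2+D/n-\theta\|\bar\phi\|^2.\tag{6}$$

Expanding $\bar\phi^+=\bar\phi+(w-\phi_j)/n$ gives

$$\mathcal D\|\bar\phi\|^2=2\langle\bar\phi,w\rangle-2a\|\bar\phi\|^2+\frac Dn\le\frac{\|w\|^2}a-a\|\bar\phi\|^2+\frac Dn.\tag{7}$$

Together these yield $\mathcal D\|\bar\phi\|^2\le V/a-\epsilon a\|\bar\phi\|^2$. Hence

$$E\|\bar\phi^{(k+1)}\|^2\le\Big(1-\frac{\rho+\epsilon a}n\Big)E\|\bar\phi^{(k)}\|^2+\frac{\epsilon aM}n\Big(1-\frac\rho n\Big)^k .$$

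The first claim follows by induction, and the second from (6). ∎

*Proof of Theorem 3.* The constant $M$ is finite, which settles the proximal case.

For $r=0$, write $\phi=\phi^{(0)}$. Initially $m=y$, and both $K$ and $\lambda\|y\|^2$ are at most $H(\phi)$. Thus $M\le C(\|\phi\|^2+\|w^{(0)}\|^2+H(\phi))$. Finally,

$$\|\phi\|\le\frac{\|f'(\phi)\|}s,\qquad w^{(0)}=\phi-\frac{f'(\phi)}{\alpha s},\qquad H(\phi)\le\frac{\langle\phi,f'(\phi)\rangle}{\alpha s},$$

so $M\le C\|f'(\phi)\|^2/s^2$. ∎

*Proof of the positive halves of Theorems 1 and 2.* Substituting $\rho=2\beta\Lambda$ in (1) gives $(1-\beta)\Lambda^2+(1+2\beta)\Lambda=1$. Solving this shows that, for $\beta\le1$,

$$\rho_*\le2/3,\qquad \Lambda(\rho_*)=\frac{\rho_*}{2\beta}.\tag{8}$$

Theorem 3 therefore applies with $\alpha=2/((1-\epsilon)\rho_*)$ and $\rho=(1-\epsilon)^2\rho_*$. Renaming $\epsilon$ gives the left inequality of Theorem 1.

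If $\eta\le\eta_0-\epsilon$, then $\eta<(1-\epsilon/2)\Lambda(0)$. So Theorem 3 applies with $\epsilon/2$ and a small enough $\rho>0$. ∎

## 6 Lower bounds

Both examples are one-dimensional and start from $\phi^{(0)}=1$. Since $w=\bar\phi+\Delta\bar\phi$, a limit on the rate of $E w^2$ also limits the rate of $Ef(\bar\phi)-f(w^*)$.

**Lemma 3.** *If $\alpha>1$, then $\rho_n(\alpha,\beta)\le2/\alpha$.*

*Proof.* Take $f_i(x)=\frac s2x^2$ for all $i$. Then $w=(1-\mu)\bar\phi$ and $\Delta w=-\mu w$. By Jensen's inequality, $E(w^{(k)})^2\ge(1-\mu)^2(1-\mu/n)^{2k}$. Now use $(1-\mu/n)^2\ge1-2\mu/n$. ∎

**Lemma 4.** *Let $n\ge2$, $\ell=\eta-1/n>0$ and $\nu=\mu+(1-\mu)/n$. For any real $\rho<1$, put $b=1-\rho$, $c=b+\nu$ and*

$$G(\rho)=(1+b)\,\ell\Big(\frac{\ell(c+\ell)}b-1\Big)-(2\nu-\rho)\,c .$$

*If $G(\rho)\ge0$, then $\rho_n(\alpha,\beta)\le\rho$.*

*Proof.* Take $f_1(x)=\frac L2x^2$ and $f_i(x)=\frac s2x^2$ for $i\ge2$. With $v=\ell\phi_1$, the iterate is

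$$w=\frac{1-\mu}n\sum_{i\ge2}\phi_i-v .$$

Drawing $j=1$ gives $v^+=\ell w$ and $w^+=(1-\ell)w+v$. Drawing $j\ge2$ leaves $v$ unchanged, and these $n-1$ possible increments of $w$ sum to $-\nu w-v$. Discarding their squares, we obtain

$$\begin{aligned}
\Delta(w^2)&\ge-2(\nu+\ell)w^2+(v-\ell w)^2,\\
\Delta(wv)&=\ell(1-\ell)w^2-(1+\nu-\ell)wv-v^2,\\
\Delta(v^2)&=\ell^2w^2-v^2 .
\end{aligned}\tag{9}$$

Since $2c=1+b+2\nu-\rho$, we can also write

$$G=(1+1/b)\ell^2(c+\ell)-2c\ell-(2\nu-\rho)(c-\ell).$$

We may assume $c\ge\ell$. Otherwise decrease $\rho$ until $c=\ell$, which only strengthens the conclusion. At that point $b<\ell$, so $G=2\ell^2(\ell+\ell/b-1)>0$.

Consider the quadratic form

$$U=(c-\ell)w^2-2\ell wv+\frac{c+\ell}bv^2 .$$

When (9) is substituted into $\mathcal DU$, the coefficients of $wv$ and $v^2$ vanish. What remains is

$$\mathcal DU\ge Gw^2\ge0 .$$

A state with $U>0$ is reached with positive probability. Indeed, if indices are drawn uniformly from $\{2,\dots,n\}$, then $v$ stays equal to $\ell$ and the mean of $w$ tends to $-\ell/\nu$. Some finite index sequence therefore gives $w<0<v$, and there $U>0$. Conditioning on that sequence shows that $E|U^{(k)}|\ge c_1(1-\rho/n)^k$ for some $c_1>0$ and all large $k$.

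Suppose that $E(w^{(k)})^2=O((1-\rho'/n)^k)$ with $\rho<\rho'<1$. The last line of (9) gives the same bound for $E(v^{(k)})^2$, and hence for $E|U^{(k)}|$. This is a contradiction. ∎

*Proof of the right inequality in Theorem 1.* Let $n\ge45$. Take $\rho=\rho_*$ and $\Lambda=\Lambda(\rho_*)\ge1/3$. Define $t$ by $2/\alpha=t\rho$, so that $\eta=t\Lambda$ by (8).

If $t\le1+45/n$, then $\alpha>1$ and Lemma 3 gives the claim. Otherwise,

$$\xi:=\ell-\Lambda=(t-1)\Lambda-1/n\ge14/n .$$

Since $\rho/2=\beta\Lambda\le\Lambda$, we have $0\le\nu-\rho/2\le\xi+2/n\le\frac87\xi$. Also $c=a+\nu-\rho/2$, so

$$(2\nu-\rho)\,c\le\tfrac{128}{49}\,\xi(a+\xi).$$

On the other hand, (1) gives $\ell(c+\ell)-b\ge\xi(a+2\Lambda)$. The first term of $G$ is therefore at least

$$2\cdot\frac{a\ell}\Lambda\cdot\frac{a+2\Lambda}{a+\Lambda}\cdot\xi\ \ge\ \tfrac83\,\xi(a+\xi),$$

where we used $\Lambda\le a$ and $\Lambda\ge a/2$. As $\frac83>\frac{128}{49}$, we get $G>0$, and Lemma 4 yields $\rho_n\le\rho_*$. ∎

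*Proof of divergence in Theorem 2.* The hypothesis gives $\ell\ge\eta_0+2\nu$, and so $\ell^2+\ell-1\ge2\sqrt5\,\nu$. Since $\nu\le1$,

$$\tfrac12G(0)\ge\ell(\ell^2+\ell-1)-2\nu\ge2\nu(\sqrt5\,\eta_0-1)>0 .$$

By continuity, $G(\rho)>0$ for some $\rho<0$. ∎

For the last two rows of the table, take $\beta=2$ and $\rho=0.84$. Lemma 3 covers $\alpha\ge2.4$. For $1\le\alpha\le2.4$, as $n\to\infty$, $G$ converges uniformly to

$$21.75\eta^3-6.84\eta^2-0.12\eta+0.1344 .$$

The minimum of this cubic over $\eta>0$ is attained near $\eta=0.2181$ and exceeds $0.008$. So Lemma 4 applies for large $n$.

### 6.1 The same constants govern SAGA

Consider SAGA with $r=0$ and step $\eta/L$, where the gradient of the quadratic $\frac s2\|w\|^2$ is applied directly instead of being stored. In the notation of Section 5 its update is

$$w^+=w-\tfrac1n(\mu w+\lambda\Sigma y)-\lambda(g_j-y_j).$$

Let $\alpha>1$. Reinterpret all table averages, including $\bar\phi$ and $D$, as averages over a probability measure $\pi$. At each step $\pi$ is scaled by $1-1/n$ and receives mass $1/n$ at $w$. Start it at the point mass for which (2) holds. The update above then preserves (2), and (3) remains true.

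Only the second-order terms change.

- In Lemma 1 the cross term is now at most $2\lambda\sqrt{D/n}\,\|g-y\|$.
- In the identity in (7), $D/n$ becomes $\|w-\bar\phi\|^2/n\in[0,D/n]$.
- The two remainders for $T_4$ in Appendix B become $\|g-m\|^2/n$ and $\langle g-m,g-y\rangle/n$.

All of these are at most $C\mathcal E/\sqrt n$. Taking $V=T+C_0S/\sqrt n$ therefore proves the rate of Theorem 3 for SAGA.

Both examples also carry over. Lemma 3 holds because the iteration becomes $w^+=(1-\mu/n)w$. In Lemma 4, take $\ell=\eta(1-s/L)$ and $\nu=\mu$. Then (9) holds up to errors $O((w^2+v^2)/n)$.

Fix $\alpha$ and $\beta$, and suppose that the limit of $G$ is positive. Replacing $U$ by $U-\epsilon'v^2$, for a small $\epsilon'>0$, adds $\epsilon'(bv^2-\ell^2w^2)$ to $\mathcal DU$ and absorbs those errors for large $n$. The estimates above show that the limit is positive at $\rho=\rho_*$ whenever $\beta\le1$ and $\alpha<2/\rho_*$. It is positive at $\rho=0$ whenever $\eta>\eta_0+2/\alpha$. So, for fixed parameters and $n\to\infty$, SAGA has the same best rate and the same limiting step threshold.

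## 7 Related work

Defazio, Caetano and Domke (2014) prove the rate $1/\alpha$ for $\alpha\ge2$ and $\beta\ge2$. Mairal (2015) obtains $1/3$ for $\alpha=1$ and $\beta\ge2$. Theorem 3 and Lemma 3 show that for every fixed $\alpha>2$ with $\eta<\Lambda(2/\alpha)$, the true limiting rate is exactly $2/\alpha$.

The closest work removes or weakens the big data condition. Hu, Seiler and Rantzer (2017) use matrix inequalities to prove the contraction $1-\min\{\frac1{2n},\frac1{20\kappa}\}$ at $\eta=1/5$, when $n\ge\sqrt{50\kappa}$. Qian et al. (2019) obtain complexity $O((n+\kappa)\log(1/\epsilon))$ with no big data condition. For SAGA, Defazio, Bach and Lacoste-Julien (2014) prove the contraction $1-\frac1{2(n+\kappa)}$, and Morin and Giselsson (2022) prove convergence for $\eta<1/2$. We know of no earlier guarantee for either method, on this function class, with $\eta$ bounded away from $1/2$ from above as $n\to\infty$.

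Proximal versions were analysed by Lin, Mairal and Harchaoui (2015), who take $\alpha=1$ and damp the table update when data is scarce, and by Latafat, Themelis and Patrinos (2022), whose steps correspond to $\eta$ of order $1/n$.

Several of our tools are borrowed. Subtracting the quadratic before applying (A1) is standard in performance estimation (Taylor, Hendrickx and Glineur, 2017), and Zhou, So and Cheng (2020) use it to sharpen finite-sum rates. Lemma 2 is a randomized relative of the multipliers of Zames and Falb (1968), which Lessard, Recht and Packard (2016) applied to optimization. The term $T_1$ is the usual dual averaging potential (Xiao, 2010).

Our lower bounds concern these particular methods. Accelerated methods are faster when $\kappa\gg n$, and their complexity matches oracle lower bounds up to constant or logarithmic factors (Woodworth and Srebro, 2016; Lan and Zhou, 2018).

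## 8 Conclusion

For large $n\le\kappa$, we have found the best worst-case rate of Finito, with or without a proximal term. Two scalar quadratics attain it, and the limiting safe step is $(\sqrt5-1)/(2L)$. For $n>\kappa$ we improve the original guarantee but do not determine the optimum exactly. All results concern expected squared error under independent sampling.

## Appendix A: Convexity inequalities

**(A1)** If $h$ is convex with a 1-Lipschitz gradient, then (Nesterov, 2004, Theorem 2.1.5)

$$h(x)\ge h(x')+\langle h'(x'),x-x'\rangle+\tfrac12\|h'(x)-h'(x')\|^2 .$$

As noted in Lemma 2, this gives $P_i,Q_i\ge0$. Consequently

$$H(x)\ge\lambda\|h'(x)\|^2,\qquad H(x)\ge R(x)+\lambda\sum_ih_i(x).\tag{10}$$

**(A2)** For all $x$ and $u$, $\langle x,u\rangle\le R(x)+R^*(u)$, with equality when $u\in\partial R(x)$. Since $R(0)=0$, we have $R^*\ge0$.

**(A3)** The function $\Psi(z)=\max_x\{2\langle z,x\rangle-\|x\|^2-2R(x)\}$ has gradient $2\operatorname{prox}_R(z)$, which is 2-Lipschitz. By (A2), $\Psi(z)=T_1$. Hence

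$$T_1^+\le T_1+2\langle w,z^+-z\rangle+\|z^+-z\|^2 .$$

## Appendix B: Bounds on the Lyapunov terms

**The term $T_1$.** By (A3) and Lemma 1,

$$\Delta T_1\le-2\mu\|w\|^2-2\langle w,u+\lambda\Sigma g\rangle+\lambda^2\|g-y\|^2+D/n .$$

By (A2), the inner product equals $R^*(u)+H(w)=R^*(u)+p+\lambda\|g\|^2$. Adding $\rho T_1$ gives the stated bound.

**The term $T_2$.** Substitute $w=(1-\mu)\bar\phi-\lambda\Sigma y-u$ into the identity in (7) and apply Lemma 2. This gives

$$\mathcal D\|\bar\phi\|^2\ge-\delta\|\bar\phi\|^2-2\big(\lambda\langle m,y\rangle+K+R^*(u)\big).$$

Multiply by $-\theta$, and add $\theta\delta/a$ times the upper bound in (7). The terms in $\|\bar\phi\|^2$ on the right cancel, leaving the stated bound.

**The term $T_3$.** Lemma 2 gives $\mathcal DK=p-bK$.

**The term $T_4$.** We have $m^+-m=(g-h'(\phi_j))/n$. The vector $y^+-y$ equals $g_j-y_j$ in block $j$ and is zero elsewhere. Therefore

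$$\begin{aligned}
\mathcal D\|m\|^2&=2\langle m,g\rangle-2a\|m\|^2+\tfrac1{n^2}\textstyle\sum_j\|g-h'(\phi_j)\|^2,\\
\mathcal D\langle m,y\rangle&=\langle g,y\rangle+\langle m,g\rangle-2a\langle m,y\rangle+\tfrac1n\|g-y\|^2,\\
\mathcal D\|y\|^2&=\|g\|^2-b\|y\|^2 .
\end{aligned}$$

By (10), the last terms of the first two lines are at most $C\mathcal E/n$. Combine the three lines with weights $\lambda^2q$, $2\lambda^2q$ and $\lambda^2\tau$.

**The correction $S$.** Let $\Gamma=\overline R+R^*(u)-\langle u,\bar\phi\rangle$, which is nonnegative by (A2). Define

$$B=D+2\Gamma=T_1-2\langle z,\bar\phi\rangle+\overline{\|\cdot\|^2}+2\overline R .$$

Apply (A3) and (3) to the second expression:

$$\Delta B\le2\langle w-\bar\phi,\Delta z\rangle-2\langle z,w-\bar\phi\rangle+\|w\|^2-\overline{\|\cdot\|^2}+2R(w)-2\overline R+N,$$

where

$$N=nE\|(z^+-z)-(\bar\phi^+-\bar\phi)\|^2\le2\lambda^2\|g-y\|^2+2D/n .$$

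Insert $\Delta z$ from Lemma 1, together with $z=w+u$ and $\langle u,\bar\phi-w\rangle=\overline R-R(w)-\Gamma$. The result is

$$\Delta B\le-D-4\Gamma-2\mu\langle w-\bar\phi,w\rangle+2\big(\overline R-R(w)+\lambda\langle\Sigma g,\bar\phi-w\rangle\big)+N .$$

Convexity gives $\langle g_i,\bar\phi-w\rangle\le\overline{h_i}$, so the bracket is at most $\overline H$ by (10). Also,

$$2\mu|\langle w-\bar\phi,w\rangle|\le\frac b4D+\frac{4\mu^2}b\|w\|^2 .$$

For $n\ge8/b$ it follows that

$$\mathcal DB\le-\tfrac b2D+C\big(\mu^2\|w\|^2+H(w)+\overline H+\|y\|^2\big).$$

Finally, (3) and (10) give

$$\mathcal D\big(\overline H+\|y\|^2\big)\le CH(w)-b\big(\overline H+\|y\|^2\big).$$

So $S=\frac2bB+C_1(\overline H+\|y\|^2)$ satisfies (5) for a large enough $C_1$ depending only on $\epsilon$. ∎
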